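# A SHORT PROOF OF SANOV'S THEOREM IN THE τ-TOPOLOGY

Claude

*Autonomous unpublished manuscript*

The large deviation theorem of Groeneboom, Oosterhoff and Ruymgaart for the empirical measures of i.i.d. observations is given a short, self-contained proof, valid on any measurable space. The upper bound is obtained from Jensen's inequality and a nested sequence of closed sets shrinking to a point in $L^1$. No compactness theorem, multinomial approximation or variational formula for the Kullback-Leibler number is used.

*AMS subject classification.* Primary 60F10.
*Key words and phrases.* Sanov's theorem, empirical measures, Kullback-Leibler information, uniform convexity.

## 1. Introduction.

Consider independent observations $X_1,X_2,\dots$ with common distribution $P$ on a measurable space $(S,\mathfrak B)$, and write $\hat P_n=n^{-1}\sum_{i=1}^n\delta_{X_i}$. The probability measures (pms) on $\mathfrak B$ form a set $\Lambda$, which we equip with the topology $\tau$ generated by the maps $Q\mapsto Q(B)$, $B\in\mathfrak B$. If $Q\in\Lambda$ has a $P$-density $q$, put

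$$K(Q,P)=\int q\log q\,dP,$$

with $0\log0=0$; if it has none, put $K(Q,P)=\infty$. For $\Omega\subset\Lambda$, the infimum of $K(Q,P)$ over $Q\in\Omega$ is written $K(\Omega,P)$, where $\inf\varnothing=\infty$.

Extending work of Sanov (1957), Borovkov (1967), Hoadley (1967) and Stone (1974), Groeneboom, Oosterhoff and Ruymgaart (1979, Theorem 3.1) established the following result for the Borel σ-field of a Hausdorff space.

*Whenever the $\tau$-interior and the $\tau$-closure of a set $\Omega\subset\Lambda$ satisfy*

$$K(\operatorname{int}_\tau\Omega,P)=K(\operatorname{cl}_\tau\Omega,P),\tag{1.1}$$

*one has*

$$\lim_{n\to\infty}n^{-1}\log\Pr\{\hat P_n\in\Omega\}=-K(\Omega,P).\tag{1.2}$$

The value $K(\Omega,P)=\infty$ is allowed. If the events are not measurable, (1.2) holds for both inner and outer probabilities.

The difficulty lies in the upper bound. The original argument estimates multinomial probabilities on finite partitions of $S$ and represents $K$ as a supremum over such partitions. It then shows by means of ultrafilters that the level sets of $K$ are $\tau$-compact, and uses this to interchange the supremum with the infimum over $\Omega$.

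The simplest proof we know of is that of Csiszár (2006). It shortens this route, but still rests on finite partitions, the counting of types and a compactness argument for $\tau$. A second route is taken by de Acosta (1994), who treats arbitrary measurable spaces, and by Dembo and Zeitouni (1998, Theorem 6.2.10). It combines exponential moment bounds with the variational formula for $K$ and with compactness in an infinite product or dual space. The more recent proofs of Baldasso, Oliveira, Pereira and Reis (2021) and Yu (2022) concern the weak topology, and so do not yield the result above.

The proof given here dispenses with all of this machinery. For a set cut out by finitely many linear inequalities, the upper bound is one application of Jensen's inequality. Among the sets of this kind that carry the full exponential rate of the event $\{\hat P_n\in\Omega\}$, we pass repeatedly to a subset on which the infimum of $K$ is nearly as large as possible. The near-minimizers of $K$ in these sets shrink in $L^1(P)$ to one pm, which lies in $\operatorname{cl}_\tau\Omega$. Apart from the Radon-Nikodym theorem, already needed to define $K$, we use only the inequalities of Jensen and Cauchy-Schwarz, Fatou's lemma, the completeness of $L^1(P)$ and the weak law of large numbers.

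Section 2 contains three elementary estimates. Section 3 contains the selection argument and the theorem. There we also obtain, in a few lines, the extension of Hoadley's theorem given in Theorem 3.2 of the 1979 paper.

The theorems are not new, and neither are the estimates of Section 2.

- Lemma 2.1 is a special case of the bound for convex sets in Csiszár (1984), which is also the basis of Yu (2022).
- Lemma 2.2 is a form of the parallelogram argument by which Csiszár (1975) constructs $I$-projections.
- Lemma 2.3 is the usual change of measure; compare Bahadur (1971).

The idea of replacing Tychonoff's theorem by successive choices of closed convex sets, whose diameters become small by uniform convexity, is due to Delhommé and Morillon (1999); see also Morillon (2008, Theorem 1). They use it to prove weak compactness of balls in uniformly convex Banach spaces. Our contribution is to apply it directly to large deviation probabilities, with $K$ in the role of the norm. One step then replaces both the compactness lemma and the minimax lemma of the original proof. We have not found this argument in the literature.

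## 2. Preliminaries.

Since $P$ is fixed, we abbreviate $K(Q,P)$ and $K(\Omega,P)$ to $K(Q)$ and $K(\Omega)$. The function $\phi(x)=x\log x$ is convex and continuous on $[0,\infty)$, and $\phi\ge-e^{-1}$. Consequently $K(Q)\ge0$, and $\log q$ is $Q$-integrable with integral $K(Q)$ whenever $K(Q)<\infty$. A pm $Q\ll P$ will be identified with its density in $L^1(P)$.

We realize $X_1,\dots,X_n$ as the coordinates of $(S^n,\mathfrak B^n,P^n)$, and write $\Pr^*$ and $\Pr_*$ for outer and inner probability.

The condition $|R(B)-Q(B)|<\delta$ amounts to two one-sided inequalities, one for $B$ and one for its complement. Hence every $\tau$-neighborhood of $Q$ contains a set

$$V=\{R\in\Lambda: R(B_j)<Q(B_j)+\delta,\ 1\le j\le m\},\tag{2.1}$$

with $B_j\in\mathfrak B$ and $\delta>0$. By a *polyhedron* we mean a set

$$C=\{R\in\Lambda: R(B_j)\ge t_j,\ 1\le j\le m\},\tag{2.2}$$

with $B_j\in\mathfrak B$ and $t_j\in\mathbb R$. Polyhedra are convex, and $\Lambda$ is one of them. The events $\{\hat P_n\in V\}$ and $\{\hat P_n\in C\}$ are measurable.

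**LEMMA 2.1.** *For each polyhedron $C$ and each $n$,*

$$\Pr\{\hat P_n\in C\}\le e^{-nK(C)}.$$

PROOF. Let $A=\{\hat P_n\in C\}$ and suppose that $p=\Pr(A)>0$. The pm $Q(B)=E(\hat P_n(B)\mid A)$ inherits the inequalities (2.2), so $Q\in C$. Since $Q\le P/p$, it has a bounded density $q$, and $K(Q)<\infty$. By the definition of $Q$, we have $n\int f\,dQ=E(\sum_i f(X_i)\mid A)$ for $Q$-integrable $f$. Taking $f=\log q$ and applying Jensen's inequality gives

$$e^{nK(C)}\le e^{nK(Q)}\le E\Big(\prod_{i=1}^n q(X_i)\,\Big|\,A\Big)\le p^{-1}E\prod_{i=1}^n q(X_i)=p^{-1}.\qquad\square$$

**LEMMA 2.2.** *Let $b\in\mathbb R$ and $\varepsilon>0$, and let $C$ be a polyhedron with $K(C)\ge b-\varepsilon$. Then*

$$F=\{R\in C:K(R)\le b+\varepsilon\}$$

*is a closed subset of $L^1(P)$ of diameter at most $(32\varepsilon)^{1/2}$.*

PROOF. An $L^1$-limit of elements of $F$ is a probability density and satisfies (2.2). It also satisfies $K\le b+\varepsilon$, by Fatou's lemma along an a.e. convergent subsequence. So $F$ is closed.

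For $x,y\ge0$ we have $\phi''\ge1/(x+y)$ on $(0,x+y]$, whence

$$\frac{(x-y)^2}{4(x+y)}\le\phi(x)+\phi(y)-2\phi\Big(\frac{x+y}2\Big),$$

where $0/0=0$. Let $Q,R\in F$ have densities $q,r$. Their midpoint belongs to $C$. By Cauchy-Schwarz and $\int(q+r)\,dP=2$,

$$\|q-r\|_1^2\le2\int\frac{(q-r)^2}{q+r}\,dP\le8\Big\{K(Q)+K(R)-2K\Big(\frac{Q+R}2\Big)\Big\}\le32\varepsilon.\qquad\square$$

**LEMMA 2.3.** *If $K(Q)<\infty$ and $U$ is a $\tau$-neighborhood of $Q$, then*

$$\liminf_{n\to\infty}n^{-1}\log{\Pr}_*\{\hat P_n\in U\}\ge-K(Q).$$

PROOF. Take $V\subset U$ as in (2.1), let $a>K(Q)$, and put

$$A_n=\Big\{\hat P_n\in V,\ \prod_{i=1}^nq(X_i)\le e^{na}\Big\},\qquad q=dQ/dP.$$

The weak law of large numbers under $Q$, applied to $1_{B_1},\dots,1_{B_m}$ and $\log q$, shows that $Q^n(A_n)\to1$. On the other hand,

$$Q^n(A_n)=\int_{A_n}\prod_{i=1}^n q(X_i)\,dP^n\le e^{na}\Pr\{\hat P_n\in V\}.$$

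So the lower limit is at least $-a$. Let $a\downarrow K(Q)$. $\square$

## 3. Basic results.

Lemma 2.1 works because the conditional mean of $\hat P_n$ stays in a polyhedron. For a nonconvex set it may fall far outside the set. The next lemma overcomes this. The set is allowed to depend on $n$, which costs nothing and will be useful for Theorem 3.2.

**LEMMA 3.1.** *Let $\Gamma_1,\Gamma_2,\dots$ be arbitrary subsets of $\Lambda$ such that*

$$\limsup_{n\to\infty}n^{-1}\log{\Pr}^*\{\hat P_n\in\Gamma_n\}=-c>-\infty.$$

*Then there is a pm $Q$ with $K(Q)\le c$, each $\tau$-neighborhood of which meets $\Gamma_n$ for infinitely many $n$.*

PROOF. Call a set $H\subset\Lambda$ *heavy* if

$$\limsup_{n\to\infty}n^{-1}\log{\Pr}^*\{\hat P_n\in\Gamma_n\cap H\}\ge-c.$$

Thus $\Lambda$ is heavy, and a heavy set meets infinitely many $\Gamma_n$. If finitely many sets cover a heavy set, then one of them is heavy, by subadditivity of $\Pr^*$. By Lemma 2.1, a heavy polyhedron $C$ has $K(C)\le c$.

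Start with $C_0=\Lambda$. Given a heavy polyhedron $C_{k-1}$, let

$$b_k=\sup\{K(C):C\subset C_{k-1}\text{ is a heavy polyhedron}\}\in[0,c].$$

Choose a heavy polyhedron $C_k\subset C_{k-1}$ with $K(C_k)\ge b_k-1/k$, and put

$$F_k=\{R\in C_k:K(R)\le b_k+1/k\}.$$

A heavy polyhedron $C\subset C_k$ has $K(C)\le b_k$. Therefore

$$\text{every heavy polyhedron contained in }C_k\text{ meets }F_k.\tag{3.1}$$

In particular $F_k\ne\varnothing$. The sets $F_k$ decrease, because $C_k$ and $b_k$ do. By Lemma 2.2 they are closed in $L^1(P)$ and their diameters tend to zero. Since $L^1(P)$ is complete, they have a common point $Q$, and $K(Q)\le\lim_k(b_k+1/k)\le c$.

Let $V$ be a neighborhood of $Q$ of the form (2.1), and take $k$ so large that $F_k$ has diameter less than $\delta$. The polyhedra

$$D_j=\{R\in C_k:R(B_j)\ge Q(B_j)+\delta\},\qquad1\le j\le m,$$

miss $F_k$, because $Q\in F_k$. By (3.1), none of them is heavy. But $V,D_1,\dots,D_m$ cover the heavy set $C_k$. Hence $V$ is heavy, and so it meets infinitely many $\Gamma_n$. $\square$

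**THEOREM 3.1.** *Let $(S,\mathfrak B)$ be a measurable space and let $X_1,X_2,\dots$ be i.i.d. with distribution $P\in\Lambda$. For every $\Omega\subset\Lambda$,*

$$\begin{aligned}-K(\operatorname{int}_\tau\Omega,P)&\le\liminf_{n\to\infty}n^{-1}\log{\Pr}_*\{\hat P_n\in\Omega\}\\&\le\limsup_{n\to\infty}n^{-1}\log{\Pr}^*\{\hat P_n\in\Omega\}\le-K(\operatorname{cl}_\tau\Omega,P).\end{aligned}\tag{3.2}$$

*In particular, (1.1) implies (1.2), for inner as well as outer probabilities.*

PROOF. The first inequality follows by applying Lemma 2.3, with $U=\Omega$, to each $Q\in\operatorname{int}_\tau\Omega$ with $K(Q)<\infty$. It is trivial if there is no such $Q$.

The last inequality is trivial if the upper limit is $-\infty$. If the upper limit is $-c>-\infty$, Lemma 3.1 with $\Gamma_n=\Omega$ provides $Q\in\operatorname{cl}_\tau\Omega$ with $K(Q)\le c$, as required.

Finally, $K(\operatorname{cl}_\tau\Omega)\le K(\Omega)\le K(\operatorname{int}_\tau\Omega)$. So under (1.1) both ends of (3.2) equal $-K(\Omega)$. $\square$

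This completes the proof of the main result. The same two lemmas handle functionals of $\hat P_n$, without a separate study of the left continuity of the rate. For $T:\Lambda\to[-\infty,\infty]$ and real $t$, write $\Omega_t=\{Q\in\Lambda:T(Q)\ge t\}$.

**THEOREM 3.2.** *In the setting of Theorem 3.1, assume that $T$ is $\tau$-continuous at every $Q$ with $K(Q,P)<\infty$, and that $K(\Omega_t,P)\to K(\Omega_r,P)$ as $t\downarrow r$, where $r\in\mathbb R$. Then for every real sequence $u_n\to0$,*

$$\lim_{n\to\infty}n^{-1}\log\Pr\{T(\hat P_n)\ge r+u_n\}=-K(\Omega_r,P),$$

*where $\Pr$ may be read as either inner or outer probability.*

PROOF. Put $\Gamma_n=\Omega_{r+u_n}$. Let $t>r$ and let $Q\in\Omega_t$ have $K(Q)<\infty$. Then $\{T>(r+t)/2\}$ is a $\tau$-neighborhood of $Q$, and it is contained in $\Gamma_n$ for all large $n$. Lemma 2.3 therefore gives

$$\liminf_{n\to\infty}n^{-1}\log{\Pr}_*\{\hat P_n\in\Gamma_n\}\ge-K(\Omega_t),$$

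and the lower bound follows as $t\downarrow r$.

For the upper bound we may assume that $\limsup_n n^{-1}\log\Pr^*\{\hat P_n\in\Gamma_n\}=-c>-\infty$. Take $Q$ from Lemma 3.1. Since $K(Q)\le c$, the function $T$ is continuous at $Q$. If $T(Q)<s<r$ for some $s$, then $\{T<s\}$ would be a $\tau$-neighborhood of $Q$ meeting only finitely many $\Gamma_n$. Hence $Q\in\Omega_r$, and $K(\Omega_r)\le c$. $\square$
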